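# A Reward-Penalty Algorithm for Learning Approximate Nash Equilibria in M×N Bimatrix Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeat an $M\times N$ matrix game without knowing its matrices. Each observes only his own action and whether it succeeded, and remembers only his current mixed strategy. The linear reward-penalty algorithm is known to bring such players near a Nash equilibrium when $M=N=2$. We show that larger games can be learned after one change: the constant reward gain of one player is replaced by polynomials in his mixed strategy, one for each action. Given $M,N,\epsilon,\beta$, the polynomials and the penalty constants can be chosen so that, in every game with success probabilities in $[\beta,1-\beta]$, all solutions of the associated differential equation converge, and almost all converge to an $\epsilon$-Nash equilibrium. Constant gains cannot achieve this, even for $3\times3$ games. With independent outcomes, the long-run fraction of time that the algorithm spends at $\epsilon$-Nash equilibria tends to one with decreasing step size, uniformly in the game and the initial condition. The modified player learns much more slowly than his opponent, and no useful rate of convergence is obtained.

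**Key Words.** Nash games, learning automata, reward-penalty algorithms, bimatrix games, incomplete information.

## 1. Introduction

This paper is concerned with a question posed by Papavassilopoulos (Ref. 1). Two players know nothing about the matrix game in which they take part. After each play, each adjusts his mixed strategy as a function of that strategy, his own action, and one bit reporting success or failure. Can the two functions be chosen so that the players end up near a Nash equilibrium? Ref. 1 answers affirmatively for $2\times2$ games, using the linear reward-penalty algorithm. For $M\times N$ games, it leaves open the stability of mixed equilibria and the possibility of limit cycles or chaos.

We give an affirmative answer for all $M$ and $N$. Player 2 keeps the algorithm of Ref. 1. Player 1 keeps it too, except that the size of his reward step depends on his strategy and on the rewarded action. A success still raises the probability of the action used, and a failure still lowers it. One such pair of rules serves all games of a given size whose success probabilities lie in $[\beta,1-\beta]$, degenerate games included. The associated differential equation has no limit cycles or chaos in any of these games, and almost every solution converges to an $\epsilon$-Nash equilibrium. The restriction to $[\beta,1-\beta]$ can be dropped if each player may toss a private coin.

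Earlier results for such learning automata concern special games or special equilibria. Mixed equilibria of $2\times2$ games are treated in Refs. 1–3, and pure equilibria of larger games in Ref. 4. Ref. 5 treats equilibria that a small mutation term makes attracting. For zero-sum games, bandit algorithms with optimal rates are known (Ref. 6). General games can be learned from payoffs alone by regret testing (Refs. 7 and 8), but those rules store counters and payoff averages, and they jump to randomly drawn strategies. To our knowledge, no earlier rule covers general bimatrix games with the mixed strategy as its only memory and with small, smooth, time-invariant steps.

There are also impossibility theorems for smooth dynamics. Hart and Mas-Colell (Ref. 9) require the exact equilibrium to be a stable rest point. Milionis et al. (Ref. 10) require the chain recurrent set to be the set of exact or approximate equilibria. Neither requirement is imposed here. Our limits are approximate equilibria, and a null set of solutions may converge to other points.

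The construction uses two known ideas. Unequal learning rates make player 2 respond almost optimally to player 1, as in Leslie and Collins (Ref. 11). Player 1 then tests guesses about his payoffs until one survives, as in Foster and Young (Ref. 12). The difficulty is that he has nowhere to store a guess or the result of a test, and that a reward can only move him toward a vertex. We show that the sizes of the reward steps suffice. They lead him along a closed route through finitely many stations, and a station can hold an open set of solutions only if its guess is nearly correct.

Section 2 states the problem and the results and disposes of constant gains. The differential equation is analyzed in Section 3 and the stochastic algorithm in Section 4. Open questions are listed in Section 5.

## 2. The M×N Matrix Case

**2.1. Problem Statement.** Let $A=(a_{ij})$ and $B=(b_{ij})$ be $M\times N$ matrices, with $M,N\ge2$. If row $i$ and column $j$ are chosen, player 1 succeeds with probability $a_{ij}$ and, independently, player 2 succeeds with probability $b_{ij}$. For $0<\beta<1/2$, let $\mathcal G_\beta$ be the set of games with all entries in $[\beta,1-\beta]$. Let $S_M,S_N$ be the probability simplices, with vertices $e_i$, and put

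$$\Delta(x,y)=\max\Big\{\max_i(Ay)_i-x^TAy,\ \max_j(B^Tx)_j-x^TBy\Big\}.$$

A pair $(x,y)$ is an $\epsilon$-Nash equilibrium if $\Delta(x,y)\le\epsilon$.

At time $k$, the players draw their actions independently from $p(k)\in S_M$ and $q(k)\in S_N$. If row $i$ is drawn and succeeds, then

$$p(k+1)=p(k)+\theta\,g_i(p(k))\,[e_i-p(k)].\tag{1a}$$

If it fails, then

$$p_i(k+1)=p_i(k)-\theta\lambda p_i(k),\qquad p_l(k+1)=p_l(k)+\frac{\theta\lambda p_i(k)}{M-1},\quad l\ne i.\tag{1b}$$

Player 2 does the same with $N,1,\mu$ in place of $M,g_i,\lambda$. The functions $g_i$ and the constants $\lambda,\mu$ are positive. The step size $\theta$ is small enough to keep the strategies in their simplices. When the $g_i$ are one constant, this is the algorithm of Ref. 1, Section 3, with a misprinted sign corrected.

Put $u=Ay$ and $d_j=1-(B^Tx)_j$. The expected step, divided by $\theta$, gives the associated differential equation

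$$\dot x_i=x_i\Big[g_i(x)u_i-\sum_lx_lg_l(x)u_l\Big]+\frac{\lambda}{M-1}\Big[\sum_lx_l^2(1-u_l)-Mx_i^2(1-u_i)\Big],\tag{2a}$$

$$\dot y_j=y_j\,[\,y^Td-d_j\,]+\frac{\mu}{N-1}\Big[\sum_ly_l^2d_l-Ny_j^2d_j\Big].\tag{2b}$$

For games in $\mathcal G_\beta$, this field points strictly into $S_M\times S_N$.

**2.2. Results.**

**Theorem 2.1.** Let $M,N\ge2$, $0<\beta<1/2$, and $0<\epsilon<1$. There exist polynomials $g_1,\dots,g_M$, positive on $S_M$, and constants $\lambda,\mu>0$ such that the following hold for every game in $\mathcal G_\beta$:

(i) Every solution of (2) converges to a rest point.

(ii) With finitely many exceptions, the rest points are $(\epsilon/2)$-Nash equilibria. The exceptions are hyperbolic and unstable.

In particular, almost every solution converges to an $\epsilon$-Nash equilibrium.

**Theorem 2.2.** The choice in Theorem 2.1 can be made so that the following also holds. There is a function $\kappa(\theta)$, tending to zero with $\theta$, such that, for every game in $\mathcal G_\beta$ and every initial pair, almost surely

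$$\limsup_{m\to\infty}\frac1m\,\#\{k<m:\ \Delta(p(k),q(k))\ge\epsilon\}\le\kappa(\theta).$$

Every stationary distribution of (1) gives probability at most $\kappa(\theta)$ to $\{\Delta\ge\epsilon\}$.

For a fixed game, the $\epsilon$-Nash equilibria shrink to the Nash equilibria as $\epsilon\to0$. Hence the long-run mean square distance from $(p(k),q(k))$ to the set of Nash equilibria vanishes as $\theta\to0$ and then $\epsilon\to0$. Taking $A$ with identical columns shows that the rule of player 1 is also $\epsilon$-optimal in a stationary environment, in the sense of the two theorems.

Games with arbitrary entries in $[0,1]$ are covered if each player privately reverses his observed outcome with probability $1/4$. Each entry $a$ then becomes $1/4+a/2$, and $\Delta$ is halved. The theorems apply with $\beta=1/4$ and $\epsilon/2$.

**2.3. Constant Gains.** The dependence of $g_i$ on the strategy cannot be dispensed with. Suppose that $g_i\equiv g$, and consider the following variant of Shapley's game (Ref. 13), with indices modulo 3:

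$$a_{ij}=\tfrac12+\tfrac14\delta_{ij},\qquad b_{ij}=\tfrac12+\tfrac3{16}\delta_{ij}+\tfrac14\delta_{i+1,j}.\tag{3}$$

At a Nash equilibrium, the support of $x$ lies in that of $y$. If $x_i>0=x_{i-1}$, then column $i+1$ is strictly better than column $i$, a contradiction. So $x$ has full support, and the uniform pair is the only equilibrium.

The rest points of (2) depend only on $\lambda/g$ and $\mu$, and they satisfy $\Delta\le2\max(\lambda/g,\mu)$. The Jacobian at the uniform pair is nonsingular at zero penalties. By the implicit function theorem, the uniform pair is therefore the only rest point when $\lambda/g$ and $\mu$ are small. On a Fourier mode, its eigenvalues $z$ satisfy

$$(z+\lambda c)(z+\mu d)=C\big(\tfrac14+\tfrac{\sqrt3}2\,\mathrm i\big),\qquad C=\frac1{16}\Big(\frac g3+\frac\lambda6\Big)\Big(\frac13+\frac\mu6\Big),$$

where $c,d\in(0,1)$ are the two failure probabilities. Since $\operatorname{Re}\sqrt Z\ge\sqrt{\operatorname{Re}Z}$ for $\operatorname{Re}Z>0$, a root has positive real part whenever $C/4>\lambda\mu cd$. This holds if $\lambda\mu/g<1/576$. Almost every solution then fails to converge, whatever the value of $g$.

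Suppose instead that $\lambda/g$ is bounded below. Take a game whose rows fail with probabilities $1/4,3/4,3/4$ against every column. By (2a), $x_2$ is bounded below at every rest point, and so is $\Delta$. The same applies to $\mu$. We have proved the following.

**Proposition 2.1.** For $M=N=3$, $\beta=1/4$, and $\epsilon$ sufficiently small, no constant gain and no positive penalties satisfy the conclusion of Theorem 2.1.

## 3. Analysis of the Differential Equation

By an attractor we mean an asymptotically stable compact invariant set. Its basin is open.

**3.1. Reduction to Player 1.**

**Lemma 3.1.** For constant $d\in[\beta,1-\beta]^N$, Eq. (2b) has one rest point $y^0(d)$. It attracts all of $S_N$, its eigenvalues have negative real parts, and it is smooth in $d$. Moreover, $d^Ty^0-\min_jd_j\le2\mu$.

**Proof.** Write (2b) as $\dot y_j=y_j[y^Td-d_j+\tilde\mu J_j(y)]$, where

$$\tilde\mu=\frac{\mu N}{N-1},\qquad J_j(y)=\frac{\sum_ly_l^2d_l}{Ny_j}-y_jd_j,\qquad y^TJ(y)=0.$$

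For a tangent vector $h$, put $r_j=h_j/y_j$. Differentiation gives

$$h^TDJ(y)h=-\frac1N\sum_{j,l}y_l^2d_l(r_j-r_l)^2\le-\beta N^{-3}|h|^2.\tag{4}$$

For the inequality, keep one $l$ with $y_l\ge1/N$ and use $\sum_jy_j(r_j-r_l)^2\ge\sum_jy_jr_j^2\ge|h|^2$.

An interior rest point $y^0$ exists by Brouwer's theorem. By (4),

$$\frac d{dt}\sum_jy_j^0\log\frac{y_j^0}{y_j}=\tilde\mu\,(y-y^0)^T[J(y)-J(y^0)]\le-\tilde\mu\beta N^{-3}|y-y^0|^2.$$

This gives uniqueness and global attraction. Also by (4), $\sum h_j^2/y_j^0$ is a strict Lyapunov function for the linearization. Smoothness follows from the implicit function theorem. Finally, $d^Ty^0-d_j=-\tilde\mu J_j(y^0)\le\tilde\mu\le2\mu$. □

Fix $\mu=\epsilon/8$. When player 2 is at rest, the success probabilities of player 1 are

$$U(x)=A\,y^0(\mathbf 1-B^Tx).$$

The map $U$ and its derivatives are bounded uniformly over $\mathcal G_\beta$.

We take $g=\gamma\hat g$ and $\lambda=\gamma\hat\lambda$, with $\gamma$ chosen last. Then (2a) reads $\dot x=\gamma F(x,Ay)$. We use the following form of the Tikhonov–Fenichel theorem (Ref. 14), whose hypothesis on the fast equation is supplied by Lemma 3.1.

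*Slow Manifold Theorem.* Let $K\subset\operatorname{int}S_M$ be a compact region with smooth boundary, into which $F(\cdot,Ay)$ points strictly for every $y$. For small $\gamma$, there is a forward invariant, normally attracting graph $y=y_\gamma(x)$ over $K$. As $\gamma\to0$, $y_\gamma\to y^0(\mathbf 1-B^Tx)$ in $C^1$. Every solution with $x(0)\in K$ is exponentially asymptotic to a solution on the graph. Near the interior of the graph, this correspondence is given by a continuous stable foliation. All of this is uniform over the compact set $\mathcal G_\beta$.

It therefore suffices to study $C^1$-small perturbations of the reduced field $F(x,U(x))$.

If $M=2$, take $\hat g\equiv1$ and $\hat\lambda=\epsilon/8$. Every solution enters a compact interval $K$ as above. The reduced equation is scalar, so every solution converges. The last estimate of Lemma 3.1 applies to both players, so every rest point has $\Delta\le\epsilon/4$. This proves Theorem 2.1 for $M=2$, with no exceptional rest points. From now on, $M\ge3$.

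**3.2. Logarithmic Coordinates.** Let $L=\{\xi\in\mathbb R^M:\sum\xi_i=0\}$, and let $\Pi$ be the orthogonal projection onto $L$. Logarithms and exponentials of vectors are taken componentwise. We identify an interior strategy $x$ with $\xi=\Pi\log x$. Write

$$\hat g=\exp G,\quad G\in L,\qquad u=m\exp v,\quad v=\Pi\log u,\qquad X(z)=\Pi\exp z,$$

where $m\in[\beta,1]$ is the geometric mean of $u$. Without its penalty term, the field $F$ becomes

$$\dot\xi=m\,X(v+G(\xi)).\tag{5}$$

We have $|v|\le E/2$, where $E=2\sqrt M\log(1/\beta)$.

**Lemma 3.2.** For $z\in L$, we have $z^TX(z)\ge|z||X(z)|/M^2$. Also, $X(z)=0$ only for $z=0$, and $DX(0)=I$. If $n\in L$, $n\neq0$, and $|z-n|\le|n|/(4M^2)$, then

$$n^TX(z)\ge\frac{|n||X(z)|}{2M^2}>0.\tag{6}$$

**Proof.** We have
$$z^TX(z)=\frac1M\sum_{i<j}(z_i-z_j)(e^{z_i}-e^{z_j}).$$
All terms are nonnegative. The term formed by the largest and smallest coordinates is at least $|z||X(z)|/M$. For (6), use $n^TX\ge z^TX-|z-n||X|$. The other statements are immediate. □

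Thus a large $G$ steers player 1 whatever his payoffs are. Moreover, the rest points of a field $X(-\nabla W)$ are the critical points of $W$. Its Jacobian at such a point is $-\nabla^2W$, and it decreases $W$ everywhere else.

**Lemma 3.3.** Let $W$ have finitely many critical points in a compact region $Q$, all interior and nondegenerate, and let $\sigma>0$ be small. If a field $Y$ is uniformly close enough to $X(-\nabla W)$, then every solution that stays in $Q$ eventually stays in the $\sigma$-ball about one critical point. Suppose that $Y$ is also $C^1$-close on this ball. Then the ball contains one rest point, and the solution converges to it. This rest point is hyperbolic, and its unstable dimension is the index of the critical point. The required closeness is uniform over compact families of such $W$.

**Proof.** Each crossing of a shell with radii $\sigma/2$ and $\sigma$ about a critical point lowers $W$ by at least some $c>0$. Choose $\sigma_1<\sigma/2$ so that $W$ varies by less than $c/2$ on each $\sigma_1$-ball. If $Y$ is close enough, $W$ decreases at a uniform rate outside the $\sigma_1$-balls. The solution must then return to these balls, and it can make only finitely many excursions from one of them beyond the radius $\sigma$. The second statement is the persistence of a hyperbolic rest point and of its local stable manifold. □

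**3.3. A Single Station.** Let $a$ be the unit vector along $\Pi e_1$. Write $\zeta\in L$ as $\zeta=sa+w$, with $w\perp a$, and put

$$\Theta(\zeta)=|w|^2-s.$$

The function $\Theta$ describes a valley that descends in the direction $a$. We alter it on a compact set, somewhat as one inserts a plug into a flow (Ref. 15). The vector $h$ below will be the error in the guess of the station.

**Lemma 3.4.** There exist constants $\Lambda\ge8M^2E$, $r\ge6M^2$, $S>0$, and $0<\delta_1<\delta\le\epsilon/16$, and a smooth function $\Phi$ on $L$, with the following properties. The function $\Phi$ equals $\Lambda\Theta$ outside a compact subset of the interior of the box

$$Q=\{|w|\le r,\ |\Theta|\le S\}.$$

Let $h\in L$, $|h|\le E$, and let $Y$ be sufficiently $C^1$-close on $Q$, uniformly in $h$, to

$$X_h=X(h-\nabla\Phi).$$

(a) Every solution of $Y$ that stays in $Q$ converges to a rest point.

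(b) If $|h|\ge\delta$, then $Y$ has at most two rest points in $Q$, and they are hyperbolic and unstable.

(c) If $|h|\le\delta_1$, then all solutions starting on the entrance face $\{\Theta=S\}$ stay in $Q$ and converge to one exponentially stable rest point.

**Proof.** *Step 1: An obstacle in the valley.* Split $w=(\omega,\tilde w)$ orthogonally, with $\omega$ scalar. The part $\tilde w$ is absent if $M=3$. Choose three smooth functions.

- The function $f$ has $f(0)=1$, $f''>0$ on $[0,1)$, and $f=0$ on $[1,\infty)$.
- The function $\alpha\ge0$ has compact support and $\alpha'\le2$. Its derivative exceeds 1 on an interval $(s_1,s_2)$ and is less than 1 outside $[s_1,s_2]$. Also, $\alpha''(s_1)>0>\alpha''(s_2)$.
- The cutoff $\chi_1$ has values in $[0,1]$, has compact support, equals 1 near zero, and satisfies $|\chi_1'|\max\alpha<1$.

For large $\ell$, put

$$\Phi_1=\Theta+\alpha(s)f(\ell\omega^2)\chi_1(|\tilde w|^2).$$

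At a critical point, the $\tilde w$-derivative forces $\tilde w=0$. The $s$-derivative gives $\alpha'f=1$, so that $s\in[s_1,s_2]$ and $f\ge1/2$. There, $\alpha$ and $-f'$ are bounded below by positive constants. Hence $1+\ell\alpha f'<0$, and the $\omega$-derivative forces $\omega=0$.

The critical points are thus $z_1=s_1a$ and $z_2=s_2a$. In the coordinates $(s,\omega,\tilde w)$, their Hessians are

$$\operatorname{diag}\big(\alpha'',\ 2[1+\ell\alpha f'(0)],\ 2I\big).$$

They are nondegenerate, of index 1 and 2.

Choose $\Lambda\ge8M^2E$ so large that, for $|h|\le E$, the function $W_h=\Lambda\Phi_1-h^T\zeta$ has exactly two critical points $z_1(h),z_2(h)$, nondegenerate and with these same indices. Choose $r\ge6M^2$ and $S_0$ so that they and the support of $\Phi_1-\Theta$ lie in the interior of

$$Q_0=\{|w|\le r,\ |\Theta|\le S_0\}.$$

*Step 2: A small hollow.* At $z_1$, the Hessian of $\Lambda\Phi_1$ has an entry $-b<0$ in the direction $\omega$ and a positive definite block $P$ in the other directions. Let $8\tau$ be the least eigenvalue of $P$. Choose an even, compactly supported $\psi$ with

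$$\psi(t)=(b+\tau)t^2/2\ \text{ near }0,\qquad\psi''\le b+2\tau.$$

It is obtained by cutting off the parabola slowly on a logarithmic scale. Define

$$\Phi=\Lambda\Phi_1+\eta^2\psi(\omega/\eta)\,\chi_1\!\left(\frac{(s-s_1)^2+|\tilde w|^2}{\ell_1^2\eta^2}\right).\tag{7}$$

For fixed $\ell_1$, the added term is supported within $O(\eta)$ of $z_1$, and its gradient is $O(\eta)$. Its second derivative in $\omega$ is bounded and is at most $b+2\tau$. Its other second derivatives are $O(1/\ell_1)$, uniformly in $\eta$.

Fix $\ell_1$ large. Then fix $\sigma_0$ and $\delta\le\epsilon/16$ small. Since $DX(0)=I$, we can arrange the following for $|h|\le\delta$ and all small $\eta$. First, $|z_1(h)-z_1|\le\sigma_0/2$. Second, on the $\sigma_0$-ball about $z_1$,

$$\big\|DX_h+\operatorname{diag}(b_1(\zeta),P)\big\|\le\tau/2,\qquad b_1(\zeta)\le2\tau,\tag{8}$$

where the scalar $b_1$ acts in the direction $\omega$.

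Next, fix a radius $\sigma<\sigma_0/2$ for Lemma 3.3, applied to the family $W_h$ on $Q_0$. Take it smaller than half the least value of $|z_1(h)-z_1|$ for $|h|\ge\delta$. Finally, fix $\eta$ so small that $X_h$ is as uniformly close to $X(-\nabla W_h)$ as that lemma requires. We also require the added term in (7) to vanish on the $\sigma$-ball about $z_2(h)$ and, when $|h|\ge\delta$, on the one about $z_1(h)$.

*Step 3: Proof of (a) and (b).* Let $S>S_0$ be arbitrary. By (6), $\Theta$ decreases strictly in $Q$ outside the interior of $Q_0$. So a solution that stays in $Q$ eventually stays in $Q_0$. Lemma 3.3 now gives (b). It also gives (a), except for a solution that stays in the $\sigma_0$-ball about $z_1$ when $|h|\le\delta$.

Suppose that such a solution is not constant. Its velocity $\nu$ satisfies $\dot\nu=DY\nu$. Write $\nu=(\nu_1,\nu_2)$, where $\nu_1$ is the $\omega$-component. By (8),

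$$\frac d{dt}|\nu_1|\ge-2\tau|\nu_1|-\tau|\nu|,\qquad\frac d{dt}|\nu_2|\le-8\tau|\nu_2|+\tau|\nu|.$$

When $|\nu_1|=|\nu_2|$, the first rate is at least $-4\tau|\nu_2|$ and the second is at most $-6\tau|\nu_2|$. The cone $|\nu_1|\ge|\nu_2|$ is therefore forward invariant.

If $\nu$ never enters the cone, it decays exponentially. If it enters, then $\nu_1$ keeps one sign and $|\nu|\le2|\nu_1|$ from then on, while $\omega$ is bounded. In both cases, the solution has finite length and converges.

*Step 4: Proof of (c).* Let $h=0$. The point $z_1$ is a nondegenerate minimum of $\Phi$, hence an exponentially stable rest point of $X_0$.

On the axis $w=0$, we have $-\nabla\Phi=\Lambda[1-\alpha'(s)]a$. The last $M-1$ coordinates of $a$ are equal, so $X(ta)$ is a positive multiple of $a$ for $t>0$. The axis is thus invariant, and its points with $s<s_1$ converge to $z_1$. Consequently, the points of $\{\Theta=S_0\}$ with $|w|$ small also converge to $z_1$, without leaving $Q_0$.

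In the region $\Theta\ge S_0$, the equation for $w$ does not involve $s$. As a vector of $\mathbb R^M$, $w$ has first coordinate zero and coordinate sum zero. Hence, for a constant $C>0$,

$$w^T\dot w=C\sum_{j\ge2}w_je^{-2\Lambda w_j}<0\quad\text{for }w\ne0.$$

Meanwhile, $\Theta$ decreases at a rate bounded above and below. If $S$ is large, every solution from the entrance face therefore reaches $\{\Theta=S_0\}$ with $|w|$ as small as required.

Fix such an $S$. The entrance face is compact and the rest point is exponentially stable, so the conclusion persists for small $|h|$ and for $C^1$-close fields. This determines $\delta_1$. □

**3.4. The Route.** Define

$$R(x,v)=1-\sum_ix_i\exp\big(v_i-\max_lv_l\big).$$

If $v=\Pi\log u$ and $u\in[\beta,1]^M$, then $\max_iu_i-x^Tu\le R(x,v)$. Moreover, $R=0$ exactly when $x$ is a best response to $u$, and

$$|R(x,v)-R(\bar x,\bar v)|\le\|x-\bar x\|_1+2|v-\bar v|.\tag{9}$$

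From now on, write $v(x)=\Pi\log U(x)$. By Kakutani's theorem, every game has an $x^*$ with $R(x^*,v(x^*))=0$. The maps $v(\cdot)$ have a common Lipschitz constant. Take a sufficiently fine finite net of the compact set $\{R=0,\ |v|\le E/2\}$, and move its strategies slightly to distinct interior points. We obtain pairs $(c_n,v_n)$, $n=1,\dots,n_0$, independent of the game, with $|v_n|\le E/2$ and

$$R(c_n,v_n)\le\epsilon/8.\tag{10}$$

The point $c_n$ is the position of station $n$, and $v_n$ is its guess. Put $h_n=v(c_n)-v_n$. If the net is fine enough, then

$$\text{every game has a station }n^*\text{ with }|h_{n^*}|\le\delta_1.\tag{11}$$

Let $H=-\sum\log x_i$. As a function of $\xi$, it is proper, and its gradient is $Mx-\mathbf 1$. We need an oriented closed curve $\Gamma\subset L$ and a smooth function $V\ge0$ with the following properties:

(V1) Near each $c_n$, the curve $\Gamma$ is the line through $c_n$ with direction $a$.

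(V2) Near $\Gamma$, $V=\operatorname{dist}(\cdot,\Gamma)^2$. Outside a compact set, $V$ is a positive multiple of $H$ plus a constant.

(V3) Off $\Gamma$, $V$ has one critical point $o$, which is nondegenerate of index 2.

To construct them, take Morse coordinates $(t_1,t_2,\tilde t)$ at the minimum of $H$, so that $H=\text{const}+t_1^2+t_2^2+|\tilde t|^2$. Add the term

$$\chi_2(|\tilde t|^2)\,f\big(\ell_2(t_1^2+t_2^2)\big).$$

Here, $\chi_2\ge0$ has small support, is a positive constant near zero, and satisfies $|\chi_2'|<1$, while $\ell_2$ is large. Critical points must have $\tilde t=0$. Since $f''>0$ on $[0,1)$, they consist of the origin, of index 2, and one circle of transversally nondegenerate minima.

Since $\dim L\ge2$, a compactly supported diffeomorphism of $L$ carries $n_0$ short arcs of this circle onto short segments through the $c_n$, with direction $a$. This is the isotopy extension theorem (Ref. 16, Chapter 8). Let $\Gamma$ be the image of the circle, and let $V_0$ be the transported function, normalized to vanish on $\Gamma$.

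In a thin neighborhood of $\Gamma$, $V_0$ increases along normal rays, and $CV_0\ge\operatorname{dist}(\cdot,\Gamma)^2$ for large $C$. Interpolate from $\operatorname{dist}(\cdot,\Gamma)^2$ to $CV_0$ with a monotone cutoff in the distance. This creates no critical points and yields $V$.

Near $\Gamma$, let $s$ be the arclength coordinate of the nearest point of $\Gamma$. Then $\nabla s\perp\nabla V$. Choose a cutoff $\chi$, with values in $[0,1]$ and equal to 1 near $\Gamma$, on whose support $V=\operatorname{dist}(\cdot,\Gamma)^2$ and $1/2\le|\nabla s|\le2$. Choose a smooth, compactly supported $\hat v:L\to L$, with $|\hat v|\le E/2$, that equals $v_n$ near $c_n$ and zero near $o$.

For small $\rho>0$, define

$$G(\xi)=-\frac\Lambda\rho\nabla V+\Lambda\chi\nabla s-\hat v-\sum_n\big[\nabla(\Phi-\Lambda\Theta)\big]\!\left(\frac{\xi-c_n}\rho\right).\tag{12}$$

Near the boundary of $S_M$, $G$ is a negative multiple of $Mx-\mathbf 1$. Hence $\exp G$ extends to a smooth positive function on $S_M$.

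Let $Y_0$ be the field (5) with $u=U(x)$. Consider the tube

$$T=\{\operatorname{dist}(\cdot,\Gamma)\le r\rho\}.$$

For small $\rho$, it contains the disjoint boxes $Q_n=c_n+\rho Q$. The phase space splits into three parts.

**Case A.** *Outside the interior of $T$.* Apply (6) with $n=-(\Lambda/\rho)\nabla V$. On the support of $\chi$, we have

$$|n|\ge2\Lambda r\ge12M^2\Lambda,\qquad|v+G-n|\le2\Lambda+E\le3\Lambda.$$

Elsewhere, $|v+G-n|\le E$, and $|n|\ge4M^2E$ outside a ball $|\xi-o|<R_0\rho$, where $R_0$ does not depend on $\rho$. So $V$ decreases strictly outside $T$ and this ball, for every $u\in[\beta,1]^M$. In particular, the wall of $T$ is crossed only inward.

Near $o$, put $\zeta=(\xi-o)/\rho$. By (6), a passage from $|\zeta|=R_0$ to $|\zeta|=R_1$ lowers $V/\rho^2$ by at least a fixed multiple of $R_1^2-R_0^2$. The oscillation of $V/\rho^2$ on $|\zeta|\le R_0$ is $O(R_0^2)$. For $R_1$ large, a solution making this passage cannot return. Thus a solution either enters $T$ or eventually stays in $|\zeta|\le R_1$.

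On this ball, up to a constant change of time scale, $Y_0$ converges in $C^1$ as $\rho\to0$ to

$$X\big(v(o)-\Lambda\nabla^2V(o)\zeta\big).$$

Take $R_1$ large enough for the ball to contain the one rest point of this field in its interior. By Lemma 3.3, a solution that never enters $T$ converges to a hyperbolic unstable rest point near $o$.

**Case B.** *In $T$, outside the interiors of the boxes.* Apply (6) with

$$n=-\Lambda\nabla(V/\rho-s).$$

Here $|n|\ge\Lambda/2$ and $|v+G-n|\le E$. So the circle-valued function $V/\rho-s$ decreases strictly. Up to a positive factor and an additive constant, it equals $\Theta((\xi-c_n)/\rho)$ near $c_n$.

A solution can therefore leave a box only through its exit face $\{\Theta=-S\}$. It then reaches the entrance face of the next box along $\Gamma$ in finite time.

**Case C.** *In the box $Q_n$.* With $\zeta=(\xi-c_n)/\rho$, formula (12) gives $G=-\nabla\Phi(\zeta)-v_n$. As $\rho\to0$, the field $Y_0$ converges in $C^1(Q)$ to $X_{h_n}$, again up to a constant change of time scale. So Lemma 3.4 applies.

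By (9) and (10), for small $\rho$,

$$R(x,v(x))\le\epsilon/2\quad\text{throughout }Q_n,\ \text{ if }|h_n|\le\delta.\tag{13}$$

All these estimates are uniform over $\mathcal G_\beta$. Fix $\rho$ accordingly. Let $K$ be a sublevel set of $V$ so large that $G$ is a negative multiple of $Mx-\mathbf 1$ outside its interior. On $K$, all the conclusions above persist under $C^1$-small perturbations of $Y_0$. They lead to the following statement.

**Proposition 3.1.** For every game in $\mathcal G_\beta$ and every field $Y$ sufficiently $C^1$-close to $Y_0$ on $K$, uniformly in the game, the following hold:

(i) Every solution in $K$ converges to a rest point.

(ii) Outside a finite set $\mathcal U$ of hyperbolic unstable rest points, all rest points satisfy $R(x,v(x))\le\epsilon/2$.

(iii) For each $z\in\mathcal U$, there is an attractor not containing $z$ whose basin contains every point near $z$, except those whose solutions converge to a point of $\mathcal U$.

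**Proof.** By Case A, a solution either converges to the rest point near $o$ or enters $T$. In $T$, it visits the boxes in cyclic order. By (11) and Lemma 3.4(c), once it enters $Q_{n^*}$ through the entrance face, it never leaves. So it eventually stays in one box, and Lemma 3.4(a) gives (i).

Let $\mathcal U$ consist of the rest point near $o$ and the rest points in the boxes with $|h_n|>\delta$. Then (ii) follows from Lemma 3.4(b) and (13).

For (iii), recall that a compact forward invariant set, all of whose solutions enter its interior, contains an attractor that attracts the whole set. For the rest point near $o$, use the set $T$.

For $z\in Q_n$, we have $n\ne n^*$. Use the union of three sets:

- the part of $T$ from the exit face of $Q_n$ to the entrance face of $Q_{n^*}$;
- the forward orbits of that entrance face;
- a small closed trapping neighborhood of the stable rest point in Lemma 3.4(c).

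This union is compact and forward invariant, its solutions enter its interior, and it does not contain $z$. Every solution starting in $Q_n$ either enters it or converges to a point of $\mathcal U$. □

**3.5. Proof of Theorem 2.1.** Let $\hat g$ be a vector of polynomials close to $\exp G$ in $C^1(S_M)$, and let $\hat\lambda>0$ be small.

Outside the interior of $K$, the vector $Mx-\mathbf 1$ is bounded away from zero. By Case A, the reward term of $F$ decreases $H$ there at a rate bounded below, for every $y$. The penalty term increases $H$ at a rate of at most $2\hat\lambda$. Solutions leave the boundary of $S_M$ at once. Hence every solution of (2) enters $K$ and stays there.

Now choose $\gamma$ small. The field on the slow manifold, divided by $\gamma$, is then as $C^1$-close to $Y_0$ as Proposition 3.1 requires. Every solution of (2) is asymptotic to a solution on this manifold, and therefore converges.

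At a rest point of (2), $y=y^0(\mathbf 1-B^Tx)$ exactly, and so $Ay=U(x)$. By Lemma 3.1, player 2 can gain at most $\epsilon/4$ by deviating. If $x\notin\mathcal U$, player 1 can gain at most $\epsilon/2$.

The rest points over $\mathcal U$ are hyperbolic and unstable for (2), because the directions normal to the slow manifold contract. The solutions converging to them form a null set, by the stable manifold theorem. □

By the stable foliation, an attractor in the slow manifold is an attractor of (2). Proposition 3.1(iii) thus yields one more property:

**(A)** For every rest point $z$ of (2) with $\Delta(z)>\epsilon/2$, there is an attractor not containing $z$ whose basin contains almost every point of a neighborhood of $z$.

For $M=2$, property (A) is vacuous.

## 4. Analysis of the Stochastic Algorithm

We now prove Theorem 2.2. The method, which compares the probabilities of entering and leaving a neighborhood of an attractor, is a familiar one for algorithms with constant step size (Ref. 17).

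Write $z(k)=(p(k),q(k))$. This is a Feller chain on a compact set. Almost surely, every weak limit point of its empirical distributions is stationary. The set $\{\Delta\ge\epsilon\}$ is closed, so it suffices to prove the statement about stationary distributions.

Suppose that this statement is false. Then there are step sizes $\theta_\nu\to0$, games in $\mathcal G_\beta$, and stationary distributions $\pi_\nu$ whose probabilities of $\{\Delta\ge\epsilon\}$ are bounded away from zero. Passing to a subsequence, let the games converge and let $\pi_\nu\to\pi$ weakly. Denote by $\varphi_t$ the flow of (2) for the limiting game, and write $\theta=\theta_\nu$.

The increments of $z(k)$ are $O(\theta)$, and their conditional means are $\theta$ times the field (2). By the inequalities of Azuma and Gronwall, for every $t_0,\sigma>0$, there are $C,c>0$ such that

$$\Pr\Big\{\max_{k\theta\le t_0}\big|z(k)-\varphi_{k\theta}(z(0))\big|>\sigma\Big\}\le Ce^{-c/\theta}\tag{14}$$

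for all large $\nu$, uniformly in $z(0)$.

It follows that $\pi$ is invariant under $\varphi_t$. All solutions converge, so $\pi$ is concentrated on rest points. We show that it gives no mass to any of the finitely many rest points $z$ with $\Delta(z)>\epsilon/2$.

Let $\mathcal A$ be the attractor given by (A). Choose a compact neighborhood $D$ of $\mathcal A$ inside its basin, and a small closed ball $D_0$ about $z$, disjoint from $D$ and lying in the interior of $S_M\times S_N$.

*Leaving $D$ is unlikely.* For some $t_0$, the sets $\varphi_t(D)$, $t\ge t_0$, lie in a fixed compact subset of the interior of $D$. With $k_0=\lceil t_0/\theta\rceil$, (14) gives

$$\Pr\{z(k_0)\notin D\mid z(0)\}\le C_0e^{-c_0/\theta},\qquad z(0)\in D.\tag{15}$$

*Reaching $D$ is less unlikely.* Each combination of a row, a column, and two outcomes moves the state by $\theta$ times a smooth vector field that does not depend on the game. Near $z$, each combination has probability at least $e^{-C_1}$, for a constant $C_1$.

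These fields span the tangent space at $z$. Indeed, varying the rewarded row while keeping the step of player 2 fixed gives the differences of the vectors $g_i(x)(e_i-x)$. They span the tangent space of $S_M$, because zero is interior to the convex hull of these vectors. The same holds for player 2.

Choose $M+N-2$ of the fields that are linearly independent near $z$, shrinking $D_0$ if necessary. Let $\eta>0$ be small. Starting from any point of $D_0$, follow these fields one after another for positive times of total length less than $\eta$. By the inverse function theorem, the points so reached contain an open set. By (A), one of them lies in the basin of $\mathcal A$.

The basin is open and $D_0$ is compact. So finitely many choices of the times carry all of $D_0$ into a compact subset of the basin. The algorithm follows any one of these paths, with error $O(\theta)$, if prescribed combinations occur for at most $\eta/\theta$ consecutive steps. This has probability at least $e^{-C_1\eta/\theta}$.

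After that, apply (14). There is an integer $m$, depending on $\eta$, such that, for large $\nu$,

$$\Pr\{z(mk_0)\in D\mid z(0)\}\ge\tfrac12e^{-C_1\eta/\theta},\qquad z(0)\in D_0.\tag{16}$$

*Comparison.* Under a stationary distribution,

$$\Pr\{z(0)\notin D,\ z(mk_0)\in D\}=\Pr\{z(0)\in D,\ z(mk_0)\notin D\}.$$

Hence, by (15) and (16),

$$\tfrac12e^{-C_1\eta/\theta}\,\pi_\nu(D_0)\le mC_0e^{-c_0/\theta}.$$

Taking $\eta<c_0/C_1$ gives $\pi_\nu(D_0)\to0$, and so $\pi(\{z\})=0$.

Thus $\pi$ is concentrated on $\{\Delta\le\epsilon/2\}$ for the limiting game. For large $\nu$, the set $\{\Delta\ge\epsilon\}$ of the $\nu$th game lies in the set $\{\Delta\ge3\epsilon/4\}$ of the limiting game. The latter is closed and has $\pi$-measure zero, so its $\pi_\nu$-measure tends to zero. This contradiction proves Theorem 2.2. □

## 5. Conclusions

Reward-penalty learning, with the mixed strategy as the only memory and one bit of feedback per play, can reach approximate Nash equilibrium in bimatrix games of any size. For success probabilities bounded away from 0 and 1, it is enough to let the reward gains of one player depend on his strategy. The linear algorithm does not have this property.

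The following questions remain open.

(i) The construction is an exhaustive search. The number of stations grows exponentially with $M$, and the gain $\gamma$ is very small. It would be useful to know how low the degree of the $g_i$ can be, and how fast any algorithm of this form can learn.

(ii) The two players use different rules and different time scales. We do not know whether the conclusion of Theorem 2.1 can be obtained with one common rule.

(iii) With three or more players, the opponents of player 1 need not have a unique response to his strategy, and the reduction of Section 3.1 fails.

(iv) For entries equal to 0 or 1, we used a private coin, after which a success may occasionally be treated as a failure. Whether this can be avoided is not known to us.

## References

1. PAPAVASSILOPOULOS, G. P., *Learning Algorithms for Repeated Bimatrix Nash Games with Incomplete Information*, Journal of Optimization Theory and Applications, Vol. 62, No. 3, pp. 467–488, 1989.
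2. LAKSHMIVARAHAN, S., and NARENDRA, K. S., *Learning Algorithms for Two-Person Zero-Sum Stochastic Games with Incomplete Information: A Unified Approach*, SIAM Journal on Control and Optimization, Vol. 20, pp. 541–552, 1982.
3. HASSAN, I., OOMMEN, B. J., and YAZIDI, A., *Adaptive Learning with Artificial Barriers Yielding Nash Equilibria in General Games*, arXiv:2203.15780, 2022.
4. SASTRY, P. S., PHANSALKAR, V. V., and THATHACHAR, M. A. L., *Decentralized Learning of Nash Equilibria in Multi-Person Stochastic Games with Incomplete Information*, IEEE Transactions on Systems, Man, and Cybernetics, Vol. 24, pp. 769–777, 1994.
5. BAUER, J., WEST, S., ALONSO, E., and BROOM, M., *Mutation-Bias Learning in Games*, arXiv:2405.18190, 2024.
6. FIEGEL, C., MÉNARD, P., KOZUNO, T., VALKO, M., and PERCHET, V., *Optimal Last-Iterate Convergence in Matrix Games with Bandit Feedback Using the Log-Barrier*, arXiv:2604.15242, 2026.
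7. FOSTER, D. P., and YOUNG, H. P., *Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent*, Theoretical Economics, Vol. 1, pp. 341–367, 2006.
8. GERMANO, F., and LUGOSI, G., *Global Nash Convergence of Foster and Young's Regret Testing*, Games and Economic Behavior, Vol. 60, pp. 135–154, 2007.
9. HART, S., and MAS-COLELL, A., *Uncoupled Dynamics Do Not Lead to Nash Equilibrium*, American Economic Review, Vol. 93, pp. 1830–1836, 2003.
10. MILIONIS, J., PAPADIMITRIOU, C., PILIOURAS, G., and SPENDLOVE, K., *Nash, Conley, and Computation: Impossibility and Incompleteness in Game Dynamics*, arXiv:2203.14129, 2022.
11. LESLIE, D. S., and COLLINS, E. J., *Convergent Multiple-Timescales Reinforcement Learning Algorithms in Normal Form Games*, Annals of Applied Probability, Vol. 13, pp. 1231–1251, 2003.
12. FOSTER, D. P., and YOUNG, H. P., *Learning, Hypothesis Testing, and Nash Equilibrium*, Games and Economic Behavior, Vol. 45, pp. 73–96, 2003.
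13. SHAPLEY, L. S., *Some Topics in Two-Person Games*, Annals of Mathematics Studies, Vol. 52, pp. 1–28, 1964.
14. FENICHEL, N., *Geometric Singular Perturbation Theory for Ordinary Differential Equations*, Journal of Differential Equations, Vol. 31, pp. 53–98, 1979.
15. WILSON, F. W., *On the Minimal Sets of Non-Singular Vector Fields*, Annals of Mathematics, Vol. 84, pp. 529–536, 1966.
16. HIRSCH, M. W., *Differential Topology*, Springer-Verlag, New York, New York, 1976.
17. BENAÏM, M., and HIRSCH, M. W., *Stochastic Approximation Algorithms with Constant Step Size Whose Average Is Cooperative*, Annals of Applied Probability, Vol. 9, pp. 216–241, 1999.
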